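\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Global Identifiability in Electron Microscope Calibration via Two Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An electron microscope must often be calibrated without an accurate model of how aberrations affect its images. The aberration state and the model are then estimated together, and a shift of one may be absorbed by the other. Van Hulst, Heemels and Antunes showed that this ambiguity disappears for an even basis under three spectral conditions. We prove their identifiability theorem with a single chain of equalities, using the classical fact that a function with two centers of symmetry is periodic. The proof needs only evenness and aperiodicity, and involves no Fourier transform, measure or continuity. The original statement also asserts that the finite-data least squares problem has a unique minimizer. We show that this assertion is false without further assumptions, and we prove a corrected version. Beyond microscopy, the reflection argument applies unchanged to vector-valued and non-parametric models.
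\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{alibration} of a scanning transmission electron microscope (STEM) consists of estimating its optical aberrations and canceling them. Van Hulst, Heemels and Antunes~\cite{VHA} automate this task by compressing diagnostic images into a few latent variables. Since their encoder is trained in simulation, the map from aberrations to latent variables on the real instrument is unknown and is estimated along with the aberration state.

The difficulty is that an error in the state can be hidden by translating the map. Electron optics makes the map even, and the main theorem of~\cite{VHA} states that evenness, together with three spectral conditions, rules out such translations.

Earlier work on locating a center of symmetry takes two routes. The first passes to the frequency domain, where an even real function has a real transform. Butucea and Vandekerkhove~\cite{BV} use this property for mixtures of symmetric densities. The analysis in~\cite{VHA} is also spectral. It introduces the Fourier transform on the aberration space, requires the spectrum to be nonzero on a set of positive measure, and recovers the model coefficients through a spanning condition on the transformed basis. The details are in a supplement to~\cite{VHA} that was not available to us, so our comparison rests on the account in its main text.

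The second route relates symmetry directly to periods. It is classical that two point reflections compose to a translation~\cite{Coxeter}, and hence that a function with two centers of symmetry is periodic. The closest statistical precedent known to us is due to Castillo and Loubes~\cite[Sec.~2.1]{CL}. They note that the shift of an even function on the line with least period one is identifiable within a set of diameter less than $1/2$.

This paper follows the second route. The reflection idea is not new. Our observation is that it settles the identifiability theorem of~\cite{VHA} by itself. We make two contributions:
\begin{enumerate}
    \item We prove global identifiability by substitution alone, under a subset of the original hypotheses.
    \item We show that the further claim of a unique least squares minimizer is false as stated, and we prove it for analytic bases and generic inputs, with the precise scope given in Proposition~\ref{prop:finite}.
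\end{enumerate}

Section~\ref{sec:problem} recalls the model and the conditions. Section~\ref{sec:ident} contains the theorem and its complete proof. Section~\ref{sec:finite} treats the separate question of finite data, and Section~\ref{sec:discussion} considers limitations and extensions.

\section{Problem Formulation}
\label{sec:problem}
This section restates the setting of~\cite[Sec.~IV-A]{VHA}. No result from that paper is used in our proofs.

\subsection{Latent-Space Model}
Let $x_0\in\R^n$ be the unknown initial aberration state and $s(t)\in\R^n$ the known cumulative input, with $s(0)=0$. For basis functions $\phi_1,\dots,\phi_m:\R^n\to\R$, write $\Phi=[\phi_1,\dots,\phi_m]^\top$ and
\begin{equation}
f_\theta(x)=\Phi(x)^\top\theta,\qquad \theta\in\R^m .
\end{equation}
The true latent map is $f=f_{\theta^*}$, and the observations are
\begin{equation}
z(t)=f(x_0+s(t))+\nu(t),
\end{equation}
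with noise $\nu(t)$. The joint estimation problem is to minimize
\begin{equation}
\label{eq:cost}
J(\xi,\theta)=\sum_{t=0}^{T-1}\bigl|z(t)-f_\theta(\xi+s(t))\bigr|^2 .
\end{equation}
The \emph{measurement function} of a pair $(\xi,\theta)$ is $x\mapsto f_\theta(x+\xi)$. A pair is \emph{globally identifiable} if no other pair has the same measurement function.

\subsection{Conditions on the Basis}
A function $g$ on $\R^n$ is \emph{periodic} if there is a vector $p\neq0$ with $g(x+p)=g(x)$ for all $x$. In particular, the zero function is periodic. The four conditions of~\cite{VHA} are as follows, where $\widehat g(\omega)=\int_{\R^n} g(x)e^{-i\omega^\top x}\,dx$.
\begin{enumerate}[label=(C\arabic*)]
    \item \textbf{Evenness.} $\Phi(-x)=\Phi(x)$ for all $x$.
    \item \textbf{Aperiodicity.} If $c\neq0$, then $f_c$ is not periodic.
    \item \textbf{Spectral richness.} The values of $\widehat\Phi$ on some set of positive measure span $\mathbb{C}^m$.
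    \item \textbf{Nontrivial signal.} $\widehat{f_{\theta^*}}$ is nonzero on a set of positive measure.
\end{enumerate}
In~\cite{VHA}, condition (C2) is worded in two ways that are treated as synonymous. One is given above. The other says that, for $c\ne0$, the transform $\widehat{f_c}$ is not concentrated on a discrete set. Remark~\ref{rem:wording} shows that either wording suffices.

We do not use (C3). From (C4) we keep only the consequence $\theta^*\neq0$. This much is indispensable, because all pairs $(\xi,0)$ have the same measurement function, and excluding this case is the stated purpose of (C4) in~\cite{VHA}.

\section{Identifiability using Two Reflections}
\label{sec:ident}
This section proves the identifiability statement of~\cite[Thm.~2]{VHA}, for every nonzero coefficient vector.

\begin{theorem}[Global Identifiability]
\label{thm:main}
Assume (C1) and (C2). Let $\xi,\xi'\in\R^n$ and $\theta,\theta'\in\R^m$ with $\theta\neq0$. If
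\begin{equation}
\label{eq:same}
f_\theta(x+\xi)=f_{\theta'}(x+\xi')\quad\forall x\in\R^n,
\end{equation}
then $\xi=\xi'$ and $\theta=\theta'$. In particular, under (C1)--(C4), the pair $(x_0,\theta^*)$, and with it $(x_0,f)$, is globally identifiable.
\end{theorem}

\begin{proof}
Put $\delta=\xi-\xi'$, so that \eqref{eq:same} becomes $f_\theta(x+\delta)=f_{\theta'}(x)$ for all $x$. Both $f_\theta$ and $f_{\theta'}$ are even by (C1), hence
\begin{equation}
\label{eq:chain}
\begin{aligned}
f_\theta(x+\delta)&=f_{\theta'}(x)=f_{\theta'}(-x)\\
&=f_\theta(-x+\delta)=f_\theta(x-\delta).
\end{aligned}
\end{equation}
Thus $f_\theta$ is invariant under translation by $2\delta$, and (C2) gives $\delta=0$. Now $f_{\theta-\theta'}$ is the zero function, so (C2) gives $\theta=\theta'$.
\end{proof}

\begin{remark}[The spectral wording of (C2)]
\label{rem:wording}
The integral defining $\widehat\phi_i$ presupposes that $\phi_i$ is integrable. Suppose that $f_c$ has a period $p\ne0$. The slabs $\{x: k\le p^\top x/\|p\|^2<k+1\}$, $k\in\mathbb{Z}$, partition $\R^n$, and $|f_c|$ has the same integral over each. The total is finite, so each integral is zero and $\widehat{f_c}=0$. The spectral wording excludes this for $c\neq0$, and therefore implies (C2).

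The conclusion for $\theta^*$ also holds if the transforms are read as tempered distributions. The proof uses only that $f_{\theta^*}$ has no period and that $f_c\not\equiv0$ for $c\neq0$. The latter is immediate from the spectral wording. For the former, a period $p$ would give $(e^{i\omega^\top p}-1)\widehat{f_{\theta^*}}=0$. This confines the spectrum to the null set $\{\omega:\omega^\top p\in2\pi\mathbb{Z}\}$, contrary to (C4).
\end{remark}

\begin{remark}[Necessity of (C2)]
If $\theta\neq0$ and $f_\theta$ has a period $p\neq0$, then $(\xi,\theta)$ and $(\xi+p,\theta)$ satisfy \eqref{eq:same}. For an even basis, (C2) is therefore equivalent to the identifiability of all pairs with $\theta\ne0$.
\end{remark}

\section{Uniqueness of the Least Squares Minimizer}
\label{sec:finite}
The statement of~\cite[Thm.~2]{VHA} adds, as a consequence of identifiability, that \eqref{eq:cost} has a unique global minimizer. Theorem~\ref{thm:main} does show that a minimizer with $\theta\neq0$ shares its measurement function with no other pair. This removes the translation ambiguity described in~\cite[Lem.~1]{VHA}. However, $J$ sees only $T$ values of the measurement function, and (C1)--(C4) say nothing about where these are taken. Read literally, the added claim is false, even without noise.

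\begin{example}[Degenerate inputs]
\label{ex:gauss}
Let $n=2$, $m=1$, $\phi_1(x)=e^{-\|x\|^2}$, $x_0=0$ and $\theta^*=1$. The function $\phi_1$ is even and integrable with a positive transform, so (C1)--(C4) hold. For $s(t)=(t,0)$, the noise-free data are $z(t)=e^{-t^2}$. Every pair $\xi=(0,a)$, $\theta=e^{a^2}$ with $a\in\R$ gives $J=0$, however large $T$ is.
\end{example}

\begin{example}[A flat basis function]
\label{ex:flat}
Let $m=1$ and $R>0$. Let $\phi_1\geq0$ be smooth, even, compactly supported and equal to one for $\|x\|\le R+1$, and take $x_0=0$, $\theta^*=1$. Since $\widehat\phi_1>0$ near the origin, (C1)--(C4) hold. For any inputs with $\|s(t)\|\le R$, the noise-free data are $z(t)=1$. Every pair $(\xi,1)$ with $\|\xi\|\le1$ gives $J=0$.
\end{example}

A correct statement must therefore restrict both the inputs and the basis. Sontag~\cite{Sontag} showed that $2r+1$ generic experiments separate all distinguishable parameter values of an analytic model with $r$ parameters; see~\cite{APSS} for recent extensions. Combining this principle with Theorem~\ref{thm:main} leads to the following replacement.

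\begin{proposition}[Finite Data]
\label{prop:finite}
Let $\Phi$ be real analytic on $\R^n$ and satisfy (C1) and (C2), and let $T\ge2(n+m)+2$. For Lebesgue-almost every $(s(1),\dots,s(T-1))$, the following hold.
\begin{enumerate}[label=(\alph*)]
    \item If $\theta^*\neq0$ and $\nu=0$, then $(x_0,\theta^*)$ is the unique global minimizer of $J$.
    \item Let $X\subseteq\R^n$ be nonempty. For almost every data vector $z\in\R^T$, the cost $J$ has at most one minimizer over $X\times\R^m$, and exactly one if $X$ is compact.
\end{enumerate}
\end{proposition}

For fixed inputs of this kind, (b) holds with probability one under nondegenerate Gaussian noise. The proposition plays no part in Theorem~\ref{thm:main}, and its proof appears in the supplementary material below.

\section{Discussion}
\label{sec:discussion}
The whole identifiability argument is the identity \eqref{eq:chain} followed by two applications of (C2). The first determines the state and the second determines the coefficients. Spectral richness is not needed, and transforms enter only when we compare our hypotheses with the original ones.

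The remaining conditions are also easy to check. If $g$ has a period $p$ and tends to zero at infinity, then $g(x)=\lim_{k\to\infty}g(x+kp)=0$. Thus any linearly independent even functions that vanish at infinity satisfy (C1) and (C2). This includes linearly independent sections of the symmetrized squared exponential kernel used in~\cite{VHA}. These are analytic, so Proposition~\ref{prop:finite} covers them too.

\subsection{Limitations and Future Work}
Our results concern uniqueness. They give no bound on the estimation error and no convergence guarantee for the expectation maximization algorithm of~\cite{VHA}. Moreover, that algorithm selects inputs adaptively, whereas Proposition~\ref{prop:finite} treats generic inputs fixed in advance. We do not address the adaptive case.

\subsection{Applicability Beyond STEM}
The identity \eqref{eq:chain} uses neither the basis nor the fact that the values are scalars. Let $f$ and $g$ be even maps from $\R^n$ to an arbitrary set, with $f(x+\xi)=g(x+\xi')$ for all $x$. The same equalities show that $f$ is invariant under translation by $2(\xi-\xi')$. If $f$ is not periodic, then $\xi=\xi'$ and $f=g$. An aperiodic even map and its shift are therefore identifiable among \emph{all} even maps. This covers multi-dimensional latent spaces and non-parametric models without a limiting argument.

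\subsection{Conclusion}
Two different states that explain the same measurement function give that function two centers of symmetry, and hence a period. Excluding periods is exactly what makes joint state and model estimation identifiable for even models.

\section*{Supplementary Material}
The first step below is Sontag's dimension count~\cite{Sontag}, carried out with the implicit function theorem in the manner of Mityagin~\cite{Mityagin}. The second is the standard argument that nearest points are almost everywhere unique; see~\cite[Sec.~6]{FO}. We use two further textbook facts. A smooth image in $\R^k$ of a manifold of dimension less than $k$ is a null set. A locally Lipschitz function on $\R^k$ is differentiable almost everywhere (Rademacher's theorem).

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Write $G(\xi,\theta)=(f_\theta(\xi+s(t)))_{t=0}^{T-1}$, so that $J=\|z-G\|^2$. Put $d=2(n+m)$ and $N=T-1>d$.

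\emph{Step 1: Generic inputs separate pairs.}
Let $Q\subset\R^d$ be the open set of all $q=(\xi,\theta,\xi',\theta')$ with $\theta\ne0$ and $(\xi,\theta)\neq(\xi',\theta')$. Define
\[
b(q,s)=f_\theta(\xi+s)-f_{\theta'}(\xi'+s).
\]
For $q\in Q$, the analytic function $b(q,\cdot)$ is not identically zero, by Theorem~\ref{thm:main}. Each of its zeros therefore has finite order. Hence, if $b(q,s(t))=0$ for $t=1,\dots,N$, there are multi-indices $\alpha_1,\dots,\alpha_N$ such that, for each $t$,
\begin{equation}
\label{eq:strata}
\partial_s^{\alpha_t}b(q,s(t))=0,\qquad \nabla_s\partial_s^{\alpha_t}b(q,s(t))\neq0 .
\end{equation}
Fix the multi-indices. The $N$ equations in \eqref{eq:strata} have independent gradients, since only the $t$-th involves $s(t)$ and its gradient in $s(t)$ is nonzero. So \eqref{eq:strata} defines a possibly empty submanifold of $Q\times\R^{nN}$ of dimension $d+nN-N<nN$. Its projection to $\R^{nN}$ is null. There are countably many choices of multi-indices, so for almost every input sequence,
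\begin{equation}
\label{eq:inj}
G(\xi,\theta)=G(\xi',\theta'),\ \theta\neq0\ \Longrightarrow\ (\xi,\theta)=(\xi',\theta').
\end{equation}
This proves (a). Taking $\theta'=0$ also shows that $G(\xi,\theta)\neq0$ whenever $\theta\neq0$.

\emph{Step 2: Generic data have at most one best fit.}
Fix inputs satisfying \eqref{eq:inj}. Let $Y=G(X\times\R^m)$ and $D(w)=\inf_{y\in Y}\|w-y\|^2$, which is locally Lipschitz. Choose a nonzero $v\in Y$. For almost every $z$, the function $D$ is differentiable at $z$ and $v^\top z\neq0$.

Take such a $z$, and suppose that $y\in Y$ is nearest to it. The function $w\mapsto\|w-y\|^2-D(w)$ is nonnegative and vanishes at $z$, so its gradient there is zero. Thus $y=z-\tfrac12\nabla D(z)$ is determined by $z$. Moreover $y\neq0$, because $Y$ contains the line $\R v$, which has a point closer to $z$ than the origin. Any preimage of $y$ under $G$ therefore has $\theta\neq0$, and by \eqref{eq:inj} there is only one. Hence $J$ has at most one minimizer over $X\times\R^m$.

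\emph{Step 3: Existence.}
If $X$ is compact, $\|G\|$ has a positive minimum $\kappa$ on $X\times\{\theta:\|\theta\|=1\}$. By linearity, $\|G(\xi,\theta)\|\ge\kappa\|\theta\|$ on $X\times\R^m$. The continuous function $J$ then has compact sublevel sets there and attains its minimum.
\end{proof}

\end{document}
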